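\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\gap}{gap}

\title{A Single Hop Suffices for Node Classification\\ under Weak Higher-order Homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks and collective inference predict the label of a node from features several hops away. Zhou, Rao and Ribeiro asked whether a good representation of the immediate neighbors can make the other hops unnecessary. We prove that it can, for Markov random fields with ordered classes and homophilous $k$-ary interactions. If every two nodes interact with strength at most $\beta$, then a single layer of edge-weighted sum-pooling has average error within $O(\sqrt\beta\log(1/\beta))$ of an oracle that knows all other labels, and hence of the Bayes classifier that sees the whole graph. The bound holds on every graph and for arbitrary node priors, with no restriction on the degree or total interaction of a node. It is optimal up to the logarithm. For pairwise models the homophily condition is also necessary: without it, there are graphs with arbitrarily weak edges on which a prescribed number of hops gives error $49\%$, while the Bayes error is at most $1\%$.
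\end{abstract}

\section{Introduction}

We consider the problem of predicting a node's label from its own features and those of its immediate neighbors. \citet{zhou2021} proposed this as a cheap substitute for graph neural networks (GNNs) and collective inference \citep{jensen2004,sen2008}. Their Set Twister architecture extends DeepSets \citep{zaheer2017} so as to capture $k$-ary dependencies among neighbors. On several graphs with large neighborhoods, they found both architectures competitive with multi-hop methods. Their theory concerns which functions of a neighborhood can be represented. It leaves open whether the neighborhood contains the information that the other hops would supply.

There is a good reason to doubt that it does. Suppose that the labels form a Markov random field, and that a node $v$ has $d$ neighbors, each of which shifts the log-odds of its label by about $\beta$. The neighbors' labels would make the rest of the graph irrelevant, but we only see their noisy features. Substituting an unbiased estimate for each label puts noise of order $\beta\sqrt d$ on the log-odds. This is harmless if $\beta^2d\ll1$. For larger neighborhoods it seems that the neighbors must first be denoised using their own neighbors, and so on, which is what collective inference does.

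We show that under homophily this is unnecessary, however large $d$ is. Homophily forces the labels that matter to a typical node to vary together, along one increasing curve. The node only has to locate its position on that curve, and weighted sums of noisy features are accurate enough for this.

\paragraph{Contributions.}
Our main result (Theorem~\ref{thm:main}) bounds the value of all hops after the first by $O(\sqrt\beta\log(1/\beta))$, uniformly over graphs and node priors. The classifier uses first-order pooling, even when the labels have $k$-ary dependencies. The rate cannot be improved beyond $\sqrt\beta$ (Proposition~\ref{prop:sharp}). Theorem~\ref{thm:converse} shows that, among pairwise compatibility matrices, those we cover are the only ones for which such a bound holds. The pooling weights in Theorem~\ref{thm:main} vary from edge to edge. For Potts models without node priors on regular graphs, ordinary DeepSets suffices (Proposition~\ref{prop:shared}).

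\section{The Single-hop Architecture}

We first describe the data. Let $G$ be a graph with $n$ nodes, and let $\cN(v)$ be the set of neighbors of $v$. Each node has a label $Y_v\in\{1,\dots,q\}$, where $q\ge2$, and $Y_{-v}$ denotes all the other labels. A \emph{coordinate} is a pair $i=(v,j)$ with $1\le j<q$. We encode a labeling $y$ by the bits $z_{v,j}(y)=\one\{y_v>j\}$. A \emph{group} is a set of between $2$ and $k$ coordinates whose nodes are distinct and pairwise adjacent.

\begin{definition}[$k$-ary homophilous models]\label{def:model}
A label distribution is $k$-ary homophilous with strength at most $\beta$ if
\[
\Pr(Y=y)\propto\exp\Big(\sum_v h_v(y_v)+U(z(y))\Big),\qquad
U(z)=\sum_{\text{groups }S}\Big(J_S\prod_{i\in S}z_i+J'_S\prod_{i\in S}(1-z_i)\Big),
\]
where the node priors $h_v$ are arbitrary real functions, $J_S,J'_S\ge0$, and $\sum_{S\ni i,i'}(J_S+J'_S)\le\beta$ for all coordinates $i\ne i'$.
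\end{definition}

For $q=k=2$ these are the ferromagnetic Ising models with arbitrary external fields. The definition also allows a penalty on the variance or the range of the labels in a clique of size at most $k$. Only the interaction between two given nodes is bounded. The total interaction at a node can be arbitrarily large, so the model can have long-range dependence and many phases.

Given $Y$, the features are independent, with $X_v\sim Q_{Y_v}$. We call $Q$ \emph{identifiable} if the distributions $Q_1,\dots,Q_q$ are linearly independent. For two classes this just says $Q_1\neq Q_2$. Identifiability gives a bounded function $\phi$ with values in $\R^{q-1}$ such that
\begin{equation}\label{eq:phi}
\E[\phi_j(X_v)\mid Y]=\one\{Y_v>j\}.
\end{equation}
Semi-supervised classification is included, by letting a feature reveal the label with a fixed probability.

Let $R_r$ be the smallest probability of misclassifying $v$ from the features within $r$ hops, averaged over $v$. The classifier may know the entire model. Define $R_\infty$ in the same way using all features, and $R_*$ using $(X_v,Y_{-v})$. Given $Y_{-v}$, the other nodes' features are independent of $(Y_v,X_v)$, so
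\[
R_*\le R_\infty\le\dots\le R_2\le R_1 .
\]
No GNN or collective inference procedure has average error below $R_\infty$.

\begin{definition}[Edge-weighted DeepSets]
An edge-weighted DeepSets classifier of width $M$ has the form
\[
\hat Y_v=\rho_v\Big(X_v,\ \sum_{u\in\cN(v)}W_{vu}\,\phi(X_u)\Big),\qquad W_{vu}\in\R^{M\times(q-1)},
\]
where the weights $W_{vu}$ and the read-outs $\rho_v$ depend on the model but not on the observed features.
\end{definition}

\textbf{Computational complexity:}
Our read-out thresholds each pooled sum, averages the resulting bits to estimate class probabilities, and multiplies these by the likelihoods of $X_v$. Once the weights are fixed, a prediction takes $O(Mq(1+|\cN(v)|))$ operations, apart from evaluating $\phi$ and the likelihoods.

\section{Analysis of Single-hop Classification}

Theorem~\ref{thm:main} shows that one hop is enough, and Theorem~\ref{thm:converse} shows that its homophily assumption is needed. We then state the lemma behind Theorem~\ref{thm:main} and two complementary propositions. All proofs are in the supplementary material.

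\begin{theorem}\label{thm:main}
Fix $k$, $q$ and an identifiable $Q$. There is a constant $C$ with the following property. For every $0<\beta\le1/2$, every graph, and every $k$-ary homophilous model of strength at most $\beta$, some edge-weighted DeepSets classifier of width at most $q\lceil\beta^{-1/2}\rceil$ has average error at most
\[
R_*+C\sqrt\beta\,\log(1/\beta).
\]
In particular, $R_1-R_\infty\le C\sqrt\beta\log(1/\beta)$.
\end{theorem}

To see how far the assumption can be relaxed, we turn to general pairwise interactions.

\begin{definition}[Ordinal compatibility matrices]
For a symmetric $q\times q$ matrix $K$, a $K$-model with edge weight $\beta$ is a distribution
$\Pr(Y=y)\propto\exp\big(\sum_vh_v(y_v)+\beta\sum_{\text{edges }uv}K(y_u,y_v)\big)$.
We call $K$ ordinal if the classes can be numbered so that, for all $j,l<q$,
\[
K_{jl}'':=K(j+1,l+1)-K(j+1,l)-K(j,l+1)+K(j,l)\ge0 .
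\]
\end{definition}

Up to terms that can be absorbed in the priors, $K(y_u,y_v)=\sum_{j,l}K''_{jl}z_{u,j}z_{v,l}$. So Theorem~\ref{thm:main} applies to every ordinal $K$.

\begin{theorem}\label{thm:converse}
Suppose that $K$ is not ordinal, and that $Q_1,\dots,Q_q$ are distinct with pairwise total variation distance at most $10^{-6}$. For every $r\ge1$ and $\beta>0$, there is a graph carrying a $K$-model with edge weight $\beta$ for which $R_r\ge0.49$ and $R_\infty\le0.01$.
\end{theorem}

Thus, if we ask that the worst-case gap $R_r-R_\infty$ vanish as $\beta\to0$ for every identifiable $Q$, then either $r=1$ works or no $r$ does. The second case includes two heterophilous classes. It also includes the Potts matrix $K=I$ with $q\ge3$, so a preference for equal labels is not enough when the priors are arbitrary.

The proof of Theorem~\ref{thm:main} rests on a description of homophilous models in terms of their mean-field functional. Let $\cM$ be the set of vectors $m$ with $1\ge m_{v,1}\ge\dots\ge m_{v,q-1}\ge0$ for all $v$. We identify $m_v$ with the distribution on classes that has these tail probabilities, and write $H$ for entropy. Write $\sum_vh_v(y_v)=\ip{\theta}{z(y)}$, dropping a constant, and set
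\begin{gather*}
\Phi=\log\sum_y e^{\ip\theta{z(y)}+U(z(y))},\qquad f(m)=\ip\theta m+\sum_vH(m_v),\\
F(m)=U(m)+f(m),\qquad D(m)=\Phi-F(m).
\end{gather*}
Here $D(m)\ge0$, since it is the Kullback--Leibler divergence of $\bigotimes_vm_v$ from the model.

Let $Z=z(Y)$, and let $P_{v,j}=\Pr(Y_v>j\mid Y_{-v})$ be the oracle's prediction. Then $P$ is a random element of $\cM$. Define
\[
E_i(t)=\{P_i>t\},\qquad \sigma_i(t)=\Pr(P_i\le t),\qquad \psi_i(s)=\min\{t\ge 0:\sigma_i(t)\ge s\}.
\]
The quantiles $\psi(s)$, $0\le s\le1$, form an increasing curve in $\cM$. For a finite family of events, let $\gap$ be their smallest probability minus the probability of their intersection. It is nonnegative, and zero for nested events. For $i=(v,j)$ put
\begin{align*}
\gamma_i(t_i)={}&\sum_{S\ni i}\int_{[0,1]^{S\setminus i}}\Big[J_S\gap\big(E_{i'}(t_{i'})\big)_{i'\in S}+J'_S\gap\big(E_{i'}(t_{i'})^c\big)_{i'\in S}\Big]dt_{S\setminus i}\\
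&+\sum_{\text{coordinates }i'=(v,j\pm1)}\int_0^1\gap\big(E_i(t_i),E_{i'}(t')\big)\,dt'.
\end{align*}

\begin{lemma}\label{lem:curve}
In a $k$-ary homophilous model of strength at most $\beta\le1/2$, with $C$ depending only on $q$,
\[
\int_0^1D(\psi(s))\,ds+\frac1k\sum_i\int_0^1\gamma_i(t)\,dt\le Cn\beta\log(1/\beta).
\]
\end{lemma}

The first term says that the curve consists mostly of near-maximizers of $F$. The second says that the predictions at interacting nodes nearly rise and fall together, as they do on the curve. We will deduce that when $P_v$ changes by $\delta$, neighbors that each change by at least $\sqrt\beta$ account for a change of order $\delta$. Pooling over these neighbors alone has squared signal-to-noise ratio of order at least $\delta/\sqrt\beta$, whatever the degree. This is the source of the rate, which is optimal even against the weaker benchmark $R_\infty$.

\begin{proposition}\label{prop:sharp}
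Let $q=k=2$, and let each feature equal the label with probability $1/2$ and be blank otherwise. For all small $\beta$ there is a homophilous model of strength at most $\beta$ with $R_1-R_\infty\ge c\sqrt\beta$, where $c>0$ is absolute.
\end{proposition}

Finally, for Potts labels without node priors, a large degree can replace weak edges, and the weights can be shared. This is the DeepSets node classifier of \citet{zhou2021}.

\begin{proposition}\label{prop:shared}
Let $K=I$ and $h_v=0$, and let $Q$ be identifiable. On every $d$-regular graph with $d\ge2$, and for every edge weight $\beta>0$, some classifier $\rho(X_v,\sum_{u\in\cN(v)}\phi(X_u))$ has average error at most $R_*+C\log d/\sqrt d$, where $C$ depends only on $Q$.
\end{proposition}

\section{Related Work}

\paragraph{Permutation invariance}
DeepSets \citep{zaheer2017}, $k$-ary Janossy pooling \citep{murphy2019} and Set Twister \citep{zhou2021} are mostly compared by the functions they represent and the width they require \citep{wagstaff2022,syed2026}. These results concern arbitrary set functions. Our target is the conditional law of a label, and we exploit the fact that the same model also generates the inputs.

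\paragraph{Local classifiers and collective inference}
Markov random fields with attractive clique potentials are a standard model for collective classification \citep{taskar2004}. The theory of how many hops are needed has focused on block models. \citet{wei2022} derive the optimal one-hop rule, and \citet{baranwal2023} study optimality among $r$-hop rules on sparse graphs. \citet{mossel2016} give regimes in which local belief propagation is globally optimal, and \citet{baranwal2026} relates the value of depth to the Kesten--Stigum threshold. Block models fall outside Definition~\ref{def:model}, since their absent edges act as weak repulsive interactions. On general graphs, \citet{foster2018} analyze a one-hop vote at large degree when each edge carries an independent measurement, which our setting does not provide. For ferromagnets with fields of one sign, \citet{dembo2010} and \citet{koehler2019} analyze belief propagation at all temperatures, using many rounds. We know of no earlier bound on $R_1-R_\infty$ that vanishes with $\beta$ uniformly over graphs.

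\paragraph{Mean-field approximation and supermodularity}
General mean-field error bounds involve a Frobenius or Schatten norm of the interactions \citep{basak2017,jain2019,eldan2020}. The Frobenius bounds are small in the easy regime $\beta^2d\ll1$. \citet{brennecke2021} derive mean-field equations with error bounds for ferromagnets. Our proofs borrow several known ideas. Lemma~\ref{lem:curve} combines random pinning \citep{montanari2008}, dual total correlation \citep{austin2020}, and monotone rearrangement of supermodular functions \citep{lorentz1953,bach2019}. Lemma~\ref{lem:conc} adapts the method of \citet{chatterjee2007}. Supermodularity on a chain is the known boundary of tractability for constraint optimization with unary terms \citep{deineko2008,kolmogorov2013}, and the graph on pairs of classes in our proof of Theorem~\ref{thm:converse} comes from that literature. The same proof uses subadditivity of $\chi^2$-information on trees \citep{evans2000,abbe2020}.

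\section{Conclusion}

Under ordered homophily, when no single neighbor is influential, the immediate neighborhood carries almost all the information about a typical node's label, and weighted sum-pooling extracts it. This answers the question of \citet{zhou2021} for a broad class of relational models on arbitrary graphs. The guarantee is an average over nodes, and it concerns the existence of a classifier. The weights depend on the whole model, and we have not shown how to learn them from one labeled graph. We also leave open whether the logarithm can be removed, and whether Theorem~\ref{thm:main} extends to all supermodular clique potentials.

\newpage
\section*{Supplementary Material of ``A Single Hop Suffices for Node Classification under Weak Higher-order Homophily''}
\appendix
\section{Proof of results}

We use two classical inequalities. The FKG inequality \citep{fkg} says that if a positive distribution on a product of finite chains has a supermodular logarithm, then nondecreasing functions have nonnegative covariance. The rearrangement inequality \citep{lorentz1953} says that, among couplings $(\xi,\xi')$ of two given bounded distributions, the quantile coupling minimizes $\E g(\xi-\xi')$ for every convex $g$.

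Until the end of the proof of Theorem~\ref{thm:main}, $C$ and $c$ denote positive constants that depend only on $k,q,Q$. Inequalities between vectors or matrices, and the operations $\vee,\wedge$, are entrywise.

The Hessian $A(m)$ of $U$ has entries in $[0,\beta]$ on $\cM$. So FKG applies to the model, also after conditioning on some labels. Moreover $\nabla U$ is nondecreasing, and $U$ is convex along any direction whose entries all have one sign. From the form of $U$,
\begin{equation}\label{eq:compare}
m'\le2m\ \text{ and }\ 1-m'\le2(1-m)\quad\Longrightarrow\quad A(m')\le2^kA(m).
\end{equation}
Define $\pi(m)\in\cM$ by letting $\pi_v(m)$ give class $y$ probability proportional to $\exp\sum_{j<y}(\theta+\nabla U(m))_{v,j}$. Then $P=\pi(Z)$. The derivative of $\pi_{v,j}$ with respect to the field $(\theta+\nabla U)_{v,l}$ is the covariance of $\one\{y>j\}$ and $\one\{y>l\}$, namely
\begin{equation}\label{eq:cov}
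\pi_{v,\max(j,l)}\,(1-\pi_{v,\min(j,l)})\ge0 .
\end{equation}
In particular, $\pi$ is nondecreasing.

\subsection{The increasing curve}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
Since $\Phi=\E U(Z)+\ip\theta{\E Z}+H(Y)$ and $\E P=\E Z$,
\begin{equation}\label{eq:EDP}
\E D(P)=\Big[H(Y)-\sum_vH(Y_v\mid Y_{-v})\Big]+\E[U(Z)-U(P)].
\end{equation}
We bound the two terms, and then compare $P$ with $\psi$.

\emph{Entropy.} Let $T=\sum_uY_u$, and let $Y_v'$ be a copy of $Y_v$ independent of $Y$. By Jensen's inequality, $\E\log p(Y_v'\mid Y_{-v})\le\E\log p(Y_v)$, where $p$ denotes the conditional or marginal law of $Y_v$. Hence
\begin{equation}\label{eq:info}
I(Y_v;Y_{-v})\le\E\log\frac{p(Y_v\mid Y_{-v})}{p(Y'_v\mid Y_{-v})}=\sum_j\Cov\big(Z_{v,j},\partial_{v,j}U(Z)\big)\le\beta\Cov(Y_v,T).
\end{equation}
The last step is FKG, as $\beta T-\partial_{v,j}U(Z)$ is nondecreasing. The same bound holds conditionally on any set of other labels.

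Let $B$ contain each node independently with probability $\alpha$. Below, $B$ is always part of the conditioning. Estimating $T$ by $\alpha^{-1}\sum_{u\in B}Y_u$ shows that
\[
(1-\alpha)\sum_v\E\Cov(Y_v,T\mid Y_{B\setminus v})=\E\Var(T\mid Y_B)\le nq^2\frac{1-\alpha}\alpha .
\]
So \eqref{eq:info} gives $\sum_vI(Y_v;Y_{-v}\mid Y_{B\setminus v})\le n\min(\log q,\ q^2\beta/\alpha)$. Revealing the labels at independent uniform times and using the chain rule gives $H(Y)=\int_0^1\sum_vH(Y_v\mid Y_{B\setminus v})\,d\alpha$. The first term of \eqref{eq:EDP} is therefore
\[
\int_0^1\sum_vI(Y_v;Y_{-v}\mid Y_{B\setminus v})\,d\alpha\le Cn\beta\log(1/\beta).
\]

\emph{Energy.} Order the nodes, and let $m^{(v)}$ equal $Z$ before $v$ and $P$ from $v$ on. Since $U$ is affine in the coordinates of each node,
\[
U(Z)-U(P)=\sum_{v,j}(Z-P)_{v,j}\,\partial_{v,j}U(m^{(v)}).
\]
Given $Y_{-v}$, the factor $(Z-P)_{v,j}$ is a centered nondecreasing function of $Y_v$. The function $\beta\sum_{u\ne v}\sum_lP_{u,l}-\partial_{v,j}U(m^{(v)})$ is nondecreasing in $Y_v$ too. Writing $\xi_v=\sum_j(Z-P)_{v,j}$, we obtain
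\[
\E[U(Z)-U(P)]\le\beta\sum_v\E\Big[\xi_v\sum_{u\ne v}\sum_lP_{u,l}\Big]=-\beta\sum_v\sum_{u\ne v}\E\xi_u\xi_v\le\beta\sum_v\E\xi_v^2\le q^2\beta n .
\]
Here we used $\E[\xi_vZ_{u,l}]=0$ for $u\neq v$, and then $\E(\sum_v\xi_v)^2\ge0$. Thus $\E D(P)\le Cn\beta\log(1/\beta)$.

\emph{Rearrangement.} Replace $P$ by $\psi(s)$ with $s$ uniform. This preserves the law of each coordinate. Writing each factor as an integral of indicators, we have for any set $S$ of coordinates
\[
\int_0^1\prod_{i\in S}\psi_i(s)\,ds-\E\prod_{i\in S}P_i=\int_{[0,1]^S}\gap\big(E_i(t_i)\big)_{i\in S}\,dt .
\]
The same holds for the products of $1-P_i$, with complementary events.

The terms of $H(m_v)$ that involve two coordinates are $-p\log p$ with $p=m_{v,j}-m_{v,j+1}$. Up to functions of one coordinate, such a term equals $m_{v,j}m_{v,j+1}-g(p)$, where $g(p)=p\log p-p^2/2$ is convex on $[0,1]$. The replacement does not increase $\E g(p)$, by the rearrangement inequality applied to maxima of finitely many tangents of $g$. So $\int F(\psi(s))\,ds-\E F(P)$ is at least the sum of all the weighted gaps in the definition of $\gamma$, integrated over all thresholds. Each of these appears in at most $k$ of the integrals $\int\gamma_i$. Since $\int F(\psi)-\E F(P)=\E D(P)-\int D(\psi)$, the lemma follows.
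\end{proof}

\subsection{One hop suffices}

By enlarging $C$, we may assume that $\beta$ is small. Put
\[
\eta=\sqrt\beta,\qquad\omega(z)=\min(\eta,z,1-z),\qquad m^\pm=m\pm\omega(m).
\]
A nondecreasing map of $[0,1]$ into itself, applied entrywise, preserves $\cM$. Hence $m^\pm\in\cM$. The next lemma shows that near a maximizer of $F$, moving every coordinate by up to $\eta$ has little effect on $\pi$, even though the rows of $A$ may have huge sums.

\begin{lemma}\label{lem:stable}
For $m\in\cM$ and $m'\in\{m,m^+,m^-\}$,
\[
\sum_v\|\pi_v(m')-m_v\|_\infty\le C\big(\sqrt{nD(m)}+D(m)+n\eta\log(1/\eta)\big).
\]
\end{lemma}

\begin{proof}
Write $\bar D=D(m)+n\eta\log(1/\eta)$. We will use that moving each coordinate by at most $\eta$ changes $\sum_vH(m_v)$ by at most $Cn\eta\log(1/\eta)$.

\emph{Approximate fixed points.} The function $f$ is supermodular, since a concave function of a difference of two coordinates is supermodular. With $w=\pi(m)$, convexity of $U$ along directions of one sign gives
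\begin{align*}
2\Phi\ge F(m\vee w)+F(m\wedge w)&\ge2U(m)+\ip{\nabla U(m)}{w-m}+f(m)+f(w)\\
&=2F(m)+\sum_v\KL(m_v\|w_v).
\end{align*}
So $\sum_v\KL(m_v\|\pi_v(m))\le2D(m)$. Pinsker's inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:fixed}
\sum_v\TV(m_v,\pi_v(m))\le\sqrt{nD(m)},
\end{equation}
which settles the case $m'=m$. Also $U(m^+)+U(m^-)\ge2U(m)$, so $D(m^+)+D(m^-)\le C\bar D$. The same divergence bound at $m^\pm$ now yields
\begin{equation}\label{eq:klpm}
\sum_v\KL(m^\pm_v\|\pi_v(m^\pm))\le C\bar D.
\end{equation}

\emph{Interactions between uncertain nodes.} Let $u=\min(m/\eta,1-m)$. Both $m+u$ and $m-\eta u$ lie in $\cM$, as they come from nondecreasing maps of $[0,1]$ into itself. Therefore
\[
\eta F(m+u)+F(m-\eta u)-(1+\eta)F(m)\le(1+\eta)D(m).
\]
On the left, the priors and the first-order terms of $U$ cancel, and the entropy contributes at least $-Cn\eta\log(1/\eta)$. The Taylor remainder of $U(m-\eta u)$ is nonnegative. That of $U(m+u)$ is at least $c\ip u{A(m)u}$, because \eqref{eq:compare} gives $A(m+tu)\ge2^{-k}A(m)$ for $0\le t\le1/2$. Hence $\eta\ip u{A(m)u}\le C\bar D$. The same holds for $u'=\min(m,(1-m)/\eta)$, using $m-u'$ and $m+\eta u'$. Since $u,u'\ge m(1-m)$ and $\omega(m)\le2\eta(u+u')$,
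\begin{equation}\label{eq:weight}
\ip{m(1-m)}{A(m)\,\omega(m)}\le C\bar D.
\end{equation}

\emph{Conclusion.} Take $m'=m^\pm$ and fix $v$. Abbreviate the distributions $m'_v$, $\pi_v(m)$, $\pi_v(m')$ by $p,\pi,\pi'$, and let $\Lambda=\log(\pi/\pi')$. We have $\TV(p,\pi')=\E_p(1-\pi'/p)_+$, and $1-xy\le(1-x)_++(1-y)_+$ for $x,y\ge0$. Also $\E_p\Lambda\le\KL(p\|\pi')$. Thus
\[
\TV(p,\pi')\le\TV(p,\pi)+\E_p\Lambda_+\le\TV(p,\pi)+\KL(p\|\pi')+\E_p|\Lambda-\E_p\Lambda| .
\]
Up to a constant, $\Lambda(y)=\sum_{j<y}(\nabla U(m)-\nabla U(m'))_{v,j}$. By \eqref{eq:compare} and $m'(1-m')\le2m(1-m)$, the last term is at most $C\sum_jm_{v,j}(1-m_{v,j})(A(m)\omega(m))_{v,j}$. Now sum over $v$, and use \eqref{eq:fixed}, \eqref{eq:klpm}, \eqref{eq:weight} and $\TV(m'_v,m_v)\le q\eta$.
\end{proof}

We also need the pooled features to concentrate around the oracle's predictions. Write $\hat Z_{u,j}=\phi_j(X_u)$.

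\begin{lemma}\label{lem:conc}
For every fixed nonzero $w\ge0$ and every $t>0$, $\ \Pr(|\ip w{\hat Z-P}|\ge t)\le4\exp(-ct^2/\|w\|_2^2)$.
\end{lemma}

\begin{proof}
Hoeffding's inequality given $Y$, with \eqref{eq:phi}, handles $\ip w{\hat Z-Z}$. It remains to treat $\Xi=\ip w{Z-P}$. Let $g_u(Y_u)=\sum_jw_{u,j}Z_{u,j}$ and $\bar w_u=\sum_jw_{u,j}$. Fix $Y_{-u}$, and let $\Xi_y$ be the value of $\Xi$ when $Y_u=y$. Raising $Y_u$ can only raise $P$, so $\Xi_y-\Xi_{y'}\le\bar w_u$ for $y>y'$. With $p_y=\Pr(Y_u=y\mid Y_{-u})$ and $\lambda\ge0$, this gives
\[
\Cov(g_u,e^{\lambda\Xi}\mid Y_{-u})=\sum_{y>y'}p_yp_{y'}(g_u(y)-g_u(y'))(e^{\lambda\Xi_y}-e^{\lambda\Xi_{y'}})\le\lambda\bar w_u^2\,\E[e^{\lambda\Xi}\mid Y_{-u}].
\]
Taking expectations and summing over $u$, we get $\frac d{d\lambda}\E e^{\lambda\Xi}\le\lambda q\|w\|_2^2\,\E e^{\lambda\Xi}$. Hence $\E e^{\lambda\Xi}\le\exp(\lambda^2q\|w\|_2^2/2)$. Reversing the order of the classes gives the same bound for $-\Xi$, and Chernoff's bound finishes the proof.
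\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=C_0\sqrt\beta\log(1/\beta)$, where $C_0\geq1$ is chosen in Step 5. Define
\[
e_v(s)=\max_{m'\in\{\psi(s),\psi(s)^+,\psi(s)^-\}}\|\pi_v(m')-\psi_v(s)\|_\infty,\qquad
\bar e_v=\int_0^1e_v,\qquad\Gamma_v=\sum_j\int_0^1\gamma_{v,j}.
\]
Lemmas~\ref{lem:curve} and~\ref{lem:stable} give
\begin{equation}\label{eq:budget}
\sum_v(\bar e_v+\Gamma_v/\delta)\le Cn\delta .
\end{equation}
Fix a coordinate $i=(v,j)$ and a threshold $t\in(0,1)$. Steps 1--5 build a test for the event $E=E_i(t)$ from one pooled sum. Step 6 assembles these tests.

\emph{Step 1: two reference points.}
Let $\tau=\tau(t)$ be $\delta$ plus the Lebesgue measure of
\[
N_t=\{s:|\psi_i(s)-t|<\delta+4qe_v(s)\}.
\]
By Fubini's theorem,
\begin{equation}\label{eq:tau}
\int_0^1\tau(t)\,dt\le3\delta+8q\bar e_v.
\end{equation}
Let $s_0=\sigma_i(t)$. If $s_0\le\tau$ or $s_0\ge1-\tau$, a constant test errs with probability at most $\tau$, and we use it. Otherwise, choose $s_-\in(s_0-\tau,s_0)$ and $s_+\in(s_0,s_0+\tau)$ outside $N_t$. Put
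\[
b=\psi(s_-),\qquad a=\psi(s_+),\qquad x=a-b\ge0,\qquad e^*=e_v(s_-)+e_v(s_+).
\]
Then $b_i\le t<a_i$ and $x_i\ge2\delta+4qe^*$. Also $s_+-s_-\le2\tau$, and for every coordinate $i'$,
\begin{equation}\label{eq:window}
\Pr(E_{i'}(t'))\ \begin{cases}\ge1-s_-&\text{if }t'<b_{i'},\\ \in[1-s_+,\,1-s_-]&\text{if }b_{i'}\le t'<a_{i'},\\ \le1-s_+&\text{if }t'\ge a_{i'}.\end{cases}
\end{equation}

\emph{Step 2: discarding small changes.}
Call $i'$ \emph{visible} if $x_{i'}>\eta$. Let $b'=b^+\wedge a$ and $a'=a^-\vee b'$, so that $b\le b'\le a'\le a$. We claim that $a'=b'$ on the invisible coordinates. Indeed, on such a coordinate $\omega(a)<x$ forces $1-a<x$, and $\omega(b)<x$ forces $b<x$. Together these would give $1<3\eta$. So $\omega(a)+\omega(b)\ge x$, that is, $a^-\le b^+$.

By monotonicity,
\[
\pi_i(a')-\pi_i(b')\ge\pi_i(a^-)-\pi_i(b^+)\ge x_i-e^*\ge x_i/2 .
\]
Let $\Delta_l=\partial_{v,l}U(a')-\partial_{v,l}U(b')\ge0$. Let $V_{jl}\in[0,1]$ be the average of \eqref{eq:cov} along the segment between the two field vectors. Then $\pi_{v,j'}(a')-\pi_{v,j'}(b')=\sum_lV_{j'l}\Delta_l$ for every $j'$. So some $l$, which we now fix, satisfies
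\[
\Delta_l\ge V_{jl}\Delta_l\ge x_i/(2q).
\]
By \eqref{eq:cov}, $V_{j'l}\ge V_{jl}$ for all $j'$ between $j$ and $l$ inclusive. For these $j'$,
\begin{equation}\label{eq:between}
x_{v,j'}\ge\pi_{v,j'}(a)-\pi_{v,j'}(b)-e^*\ge x_i/(2q)-e^*\ge x_i/(4q).
\end{equation}

\emph{Step 3: passing from $j$ to $l$.}
Let $L=\sum_{j'=1}^{q-1}\int_{b_{v,j'}}^{a_{v,j'}}\gamma_{v,j'}$. For each $j'$ between $j$ and $l$, \eqref{eq:between} lets us choose $t_{j'}\in(b_{v,j'},a_{v,j'})$ with $\gamma_{v,j'}(t_{j'})\le4qL/x_i$. Write $E^{j'}=E_{v,j'}(t_{j'})$. Any two events satisfy
\[
\Pr(E'\triangle E'')=2\gap(E',E'')+|\Pr (E')-\Pr (E'')|.
\]
Since $E$ and $E^j$ are nested, \eqref{eq:window} gives $\Pr(E\triangle E^j)\le2\tau$. For consecutive $j',j''$, compare both $E^{j'}$ and $E^{j''}$ with $E_{v,j''}(t')$, and average over $t'\in(b_{v,j''},a_{v,j''})$. This gives $\Pr(E^{j'}\triangle E^{j''})\le4\tau+2\gamma_{v,j'}(t_{j'})/x_{v,j''}$. Therefore
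\begin{equation}\label{eq:transfer}
\Pr(E\triangle E^l)\le C(\tau+L/x_i^2).
\end{equation}

\emph{Step 4: the pooling weights.}
Put $o=(v,l)$. Either the $J$ terms or the $J'$ terms of $U$ contribute at least half of $\Delta_l$. Suppose first that the $J$ terms do. Let $\hat a$ equal $a$ on the visible coordinates and $b$ elsewhere, and define
\[
w_{i'}=\one\{i'\ne o\text{ is visible}\}\sum_{S\ni o,i'}J_S\prod_{i''\in S\setminus\{o,i'\}}\hat a_{i''},\qquad \mu=\ip wx .
\]
The vector $w$ has entries in $[0,\beta]$ and is supported on the neighbors of $v$. On invisible coordinates $a'=b'\le b^+\le2b$, so $a'\le2\hat a$ everywhere. The contribution of the $J$ terms to $\Delta_l$ is therefore at most $2^k\mu$, and
\begin{equation}\label{eq:mu}
\mu\ge cx_i\ge c\delta.
\end{equation}
We claim that
\begin{equation}\label{eq:onesided}
\E\big[\one_{E^l}\ip w{(a-P)_+}\big]\le k(\gamma_o(t_l)+2\tau\mu),\qquad
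\E\big[\one_{(E^l)^c}\ip w{(P-b)_+}\big]\le k(\gamma_o(t_l)+2\tau\mu).
\end{equation}
Expand $w$, and consider the coefficient of $J_S$ for one group $S\ni o$ and one visible $i'\in S\setminus o$. Given thresholds $(t_{i''})_{i''\in S\setminus o}$, write $\gap$ for the gap of the family consisting of $E^l$ and the events $E_{i''}(t_{i''})$.

In the first expectation, the coefficient is the integral of $\Pr(E^l\setminus E_{i'}(t_{i'}))$ over the box $\prod_{i''\in S\setminus o}[0,\hat a_{i''})$. The integrand is at most $\Pr(E^l)$ minus the probability of the intersection of the family. By \eqref{eq:window}, this is at most $\gap+2\tau$, and it equals $\gap$ if $t_{i''}<b_{i''}$ for all $i''$. The remaining part of the box has volume
\[
\prod_{i''\in S\setminus o}\hat a_{i''}-\prod_{i''\in S\setminus o}b_{i''}\le\sum_{\text{visible }i''\in S\setminus o}x_{i''}\prod_{i'''\in S\setminus\{o,i''\}}\hat a_{i'''} .
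\]
Multiply by $J_S$ and sum over $S$ and the at most $k$ choices of $i'$. This proves the first bound.

In the second expectation, the coefficient is the integral of $\Pr(E_{i'}(t_{i'})\setminus E^l)$ over $t_{i'}\in[b_{i'},1]$ and $t_{i''}\in[0,\hat a_{i''})$ for the other $i''$. If $t_{i'}\ge a_{i'}$, then $E_{i'}(t_{i'})$ is a least likely event of the family by \eqref{eq:window}, so the integrand is at most $\gap$. Otherwise it is at most $\gap+2\tau$, on a set of volume $x_{i'}\prod_{i''\in S\setminus\{o,i'\}}\hat a_{i''}$. Summing proves the second bound.

If instead the $J'$ terms contribute half of $\Delta_l$, repeat the argument with $J'$, $1-P$, $1-b$, $1-a$, $1-b'$, $1-a'$ in the roles of $J$, $P$, $a$, $b$, $a'$, $b'$, and with all events complemented. On invisible coordinates we now use $1-b'=1-a'\le1-a^-\le2(1-a)$. We again obtain weights in $[0,\beta]$, supported on visible coordinates of neighbors, that satisfy \eqref{eq:mu} and \eqref{eq:onesided}.

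\emph{Step 5: the test.}
Declare that $E$ holds if
\[
\ip w{\hat Z}>\ip w{(a+b)/2}.
\]
By \eqref{eq:onesided} and Markov's inequality, the following holds outside an event of probability $C(\tau+L/x_i^2)$: the quantity $\ip w{P-(a+b)/2}$ is at least $\mu/4$ on $E^l$ and at most $-\mu/4$ off $E^l$. Since $w$ is supported on visible coordinates,
\[
\|w\|_2^2\le\beta\|w\|_1\le\beta\mu/\eta=\sqrt\beta\,\mu.
\]
Lemma~\ref{lem:conc} and \eqref{eq:mu} then give $\Pr(|\ip w{\hat Z-P}|\ge\mu/4)\le4\exp(-c\delta/\sqrt\beta)$. Here $c$ does not depend on $C_0$, so this is at most $\delta\le\tau$ for $C_0$ large. With \eqref{eq:transfer}, the test errs with probability at most $C(\tau+L/x_i^2)$.

\emph{Step 6: assembling the tests.}
If $t'\in(b_{v,j'},a_{v,j'})$, then $\sigma_{v,j'}(t')\in[s_-,s_+]$. So both $t$ and $\psi_i(\sigma_{v,j'}(t'))$ lie in $[b_i,a_i]$, and their distance is at most $x_i$. In all cases, including that of a constant test, the error probability at threshold $t$ is thus at most
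\[
\varepsilon_i(t)=C\tau(t)+C\sum_{j'}\int_0^1\frac{\gamma_{v,j'}(t')\,dt'}{\max\big(\delta,\,|t-\psi_i(\sigma_{v,j'}(t'))|\big)^2}.
\]
By \eqref{eq:tau} and $\int_\R\max(\delta,|t|)^{-2}dt=4/\delta$, we have $\int_0^1\varepsilon_i\le C(\delta+\bar e_v+\Gamma_v/\delta)$.

Take $M_0=\lceil1/\delta\rceil$ thresholds in $(0,1)$ with spacing $1/M_0$, shifted so that the average of $\varepsilon_i$ over them is at most $\int_0^1\varepsilon_i$. Let $\hat P_i$ be the fraction of their tests that accept. If all tests are correct, then $|\hat P_i-P_i|\le1/M_0$, and each wrong test changes $\hat P_i$ by $1/M_0$. By \eqref{eq:budget},
\[
\sum_i\E|\hat P_i-P_i|\le Cn\delta .
\]
Each node uses at most $(q-1)M_0\le q\lceil\beta^{-1/2}\rceil$ pooled sums.

Let $p_v$ and $\hat p_v$ be the vectors of class probabilities obtained by taking differences of the tails $P_v$ and $\hat P_v$. The vector $\hat p_v$ may have negative entries. Write $Q_y(\cdot)$ for densities with respect to a common measure. The oracle maximizes $p_v(y)Q_y(X_v)$ over $y$, and our classifier maximizes $\hat p_v(y)Q_y(X_v)$. At each feature value $\xi$, our choice loses at most $\sum_y|p_v(y)-\hat p_v(y)|\,Q_y(\xi)$ in the oracle's objective. Given $Y_{-v}$, the estimate $\hat p_v$ is independent of $(Y_v,X_v)$. Integrating over $\xi$ gives
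\begin{equation}\label{eq:plugin}
\Pr(\hat Y_v\ne Y_v)\le\Pr(\text{the oracle errs at }v)+\E\|\hat p_v-p_v\|_1 .
\end{equation}
Averaging over $v$ proves the theorem.
\end{proof}

\subsection{The homophily condition is necessary}

We will build a layered graph in which each label is a majority of labels in the layer above, by a margin far smaller than the feature noise. A small core selects one of boundedly many such labelings. The whole graph reveals which one, but an $r$-hop neighborhood does not. Notation in this subsection is independent of the previous proofs.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{Step 1: couplings of both signs.}
For ordered pairs of distinct classes $e=(a,b)$ and $e'=(a',b')$, write $\bar e=(b,a)$ and
\[
B(e,e')=K(a,a')-K(a,b')-K(b,a')+K(b,b').
\]
Join $e$ and $e'$ when $B(e,e')>0$. Reversal is an automorphism of this graph. We claim that there is a path $e_0,e_1,\dots,e_\ell=\bar e_0$.

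Suppose not. Choosing one component from each pair of mirror components gives a set $\mathcal T$ that contains exactly one of $e,\bar e$ for each $e$, and on which $B\ge0$. Give class $a$ the score $\sum_{(a',b')\in\mathcal T}(K(a,a')-K(a,b'))$. For $e=(a,b)\in\mathcal T$, the score of $a$ minus that of $b$ is $\sum_{e'\in\mathcal T}B(e,e')\ge0$, with equality only if $B(e,\cdot)=0$. Number the classes by increasing score. Then each pair $e=(j+1,j)$ either lies in $\mathcal T$ or has $B(e,\cdot)=0$. So $K$ is ordinal, a contradiction.

We allow priors equal to $-\infty$. At the end they can be replaced by large negative numbers, since Bayes errors are continuous in the label distribution. A node of \emph{type} $e=(a,b)$ is restricted to the labels $a,b$, which we call spins $+1,-1$. An edge between types $e,e'$ contributes $\beta B(e,e')ss'/4$ to the log-weight, plus terms in one spin. The priors let us set the terms in one spin as we please.

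\emph{Step 2: a majority process on a tree.}
Let $\alpha=10^{-6}$ and $L=1000r$. For a large integer $\kappa_0$, define $d_i=\kappa_i^3$ and $\kappa_{i+1}=2d_i$. Consider the infinite tree of nodes and gates in which nodes have levels $0,\dots,L$, as follows. Each node at level $i<L$ is the output of one gate, whose $d_i$ inputs are at level $i+1$. Each node at level $i+1$ is an input of $d_i$ gates, once in each position. The \emph{tree process} gives a root a uniform spin and spreads outward, so that the spins of each gate are uniform on
\[
\Omega_i=\{(s_0,s_1,\dots,s_{d_i})\in\{\pm1\}^{d_i+1}:\ s_0(s_1+\dots+s_{d_i})\ge\kappa_i\},
\]
where $s_0$ is the output. This is consistent, since each spin is uniform under this law. Reveal each spin independently with probability $\alpha$. We claim that, for large $\kappa_0$, no estimate of a spin from the observations within any finite distance has error below $0.496$.

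The \emph{information} in an observation of a uniform spin $s$ is $\E m^2$, where $m$ is the posterior mean. The likelihood of the observation, relative to its marginal law, is $1+ms$. All our posterior means have symmetric laws. Information is subadditive over such observations when they are independent given $s$. Indeed, under the product of the marginal laws, the joint information is
\[
\E\frac{(m_1+m_2)^2}{1+m_1m_2}\le\E(m_1^2+m_2^2),
\]
as one checks by averaging over the sign of $m_2$. Throughout, $0/0=0$.

Consider one gate, and drop the level index. Let $S=s_1+\dots+s_d$, and let $p=\Pr(|S|\ge\kappa)$ for independent uniform spins. The law of the gate has density $g+s_0f$, where $g=\one\{|S|\ge\kappa\}/p$ and $f=g\operatorname{sign}(S)$. As $\kappa_0\to\infty$ we have $p\to1$, and the degree-one Fourier weight of $f$, which is $(\E fS)^2/d$, tends to $2/\pi$. So we may assume that this weight is at most $0.65$, that $\E f^2\le1.02$, and that $\nu=\Var g\le\alpha/400$.

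Suppose that the inputs have separate observations of the same law, with posterior means $m_u$ and information $x\le10^{-4}$. Suppose that the output has a separate observation, with posterior mean $\lambda$ and information $y$. Expectations below are under the product of their marginal laws. Let $\bar f,\bar g$ be the multilinear extensions of $f,g$ at $(m_u)$. Since $f$ is odd, its Fourier expansion gives $\E\bar f^2\le0.66x$. Also $\E(\bar g-1)^2\le\nu$ and $|\bar f|\le\bar g$. The information that the inputs' observations give about the output is thus
\begin{equation}\label{eq:forward}
\E[\bar f^2/\bar g]\le\E\bar f^2/0.9+\Pr(\bar g<0.9)\le0.8x+\alpha .
\end{equation}

For the reverse direction, write $\Psi=\bar g+\lambda\bar f=a_u+b_um_u$, where $a_u,b_u$ do not involve $m_u$. The other observations give information $\iota=\E[b_u^2/a_u]$ about input $u$. Let $\Theta=\sum_u(1-m_u^2)b_u^2$. Averaging over the sign of $m_u$ and using convexity of $1/z$ gives $d(1-x)\iota\le\E[\Theta/\Psi]$. Bessel's inequality, under the product measure with means $m_u$, bounds $\Theta$ by the second moment of $g+\lambda f$. As $0\le g+\lambda f\le3$, we get $\Theta\le3\Psi$. The Fourier expansions give $\E(\Psi-1)^2\le\nu+xy$ and
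\[
\frac{\E\Theta}{1-x}=\sum_{I\ne\emptyset}|I|\,x^{|I|-1}\big(\hat g(I)^2+y\hat f(I)^2\big)\le\nu+0.66y .
\]
Splitting according to whether $\Psi\ge0.9$, we obtain
\begin{equation}\label{eq:backward}
d\,\iota\le\frac{\nu+0.66y}{0.9}+\frac{300(\nu+xy)}{1-x}\le0.8y+\alpha .
\end{equation}

We now prove two bounds by induction on the depth of observation, measured in gates. First, a node's own observation, together with the branches through the gates it feeds, has information at most $10\alpha$. By \eqref{eq:backward} and subadditivity, it is at most $\alpha+0.8\cdot10\alpha+\alpha$. Second, adding the branch through the gate of which it is the output gives at most $55\alpha$. By \eqref{eq:forward}, it is at most $10\alpha+0.8\cdot55\alpha+\alpha$. Omitting a branch can only reduce information, and the branches at the inputs of a gate have the same law by symmetry. Since $55\alpha<10^{-4}$, the induction continues. The error is therefore at least $(1-\sqrt{55\alpha})/2>0.496$.

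\emph{Step 3: a finite graph with few labelings.}
Let $T\ge2$ be an integer, and let $n_0$ be divisible by every $|\Omega_i|^T$. Put $n_0$ nodes on each level, and mark them with words in $\{\pm1\}^T$, using each word equally often. For each $i<L$, mark $n_0$ gates with elements of $\Omega_i^T$, again equally often. Each position of a gate then carries a word, and at each position all words are equally frequent. For each position, match the gates to the nodes of the appropriate level by an independent uniform bijection that preserves words. For each $t\le T$, the $t$-th letters form a labeling that satisfies all gates.

Explore the structure from a uniform node of a given level, up to a distance of $r$ gates. Each step samples an unused gate or node with a prescribed word, and the number of steps is bounded. So as $n_0\to\infty$, the explored part is a tree with probability tending to one, and its $T$ labelings converge in law to independent copies of the tree process. If this tree has $b$ nodes, the empirical law of $T$ independent copies is within expected total variation $\sqrt{2^b/T}$ of the tree process.

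Taking $T$ and then $n_0$ large, we can therefore fix a structure with the following property. For a fraction at least $0.999$ of the nodes, the explored part is a tree, and a uniformly chosen labeling of it is within total variation $0.001$ of the tree process.

A few gates may have repeated inputs. To remove these, replace every node and gate by copies indexed by $\mathbb Z/h\mathbb Z$, with $h>\max_id_i$. Copy $a$ of a gate uses copy $a+j$ of the node in its position $j$. This preserves the labelings and the tree neighborhoods. Join each output to its inputs by edges, and call the resulting graph the \emph{bulk}. Its size $n_1$ tends to infinity with $h$. Give the levels the types $e_0,e_1$ alternately, with $e_1$ at level $L$. Choose the priors so that the bulk has log-weight $\gamma\sum_{\text{edges}}ss'$, where $\gamma=\beta B(e_0,e_1)/4>0$.

\emph{Step 4: the core.}
Take $T$ disjoint paths, each with vertex types $e_0,\dots,e_\ell$. For $t<t'$, join the last vertex of path $t$ to the second vertex of path $t'$. The path edges have positive coupling. The new edges have negative coupling, since $B(e_\ell,e_1)=-B(e_0,e_1)$. Choose the one-spin terms so that path edges penalize only disagreement, and new edges penalize only the pattern $(+,+)$. Add a small reward for each path whose first spin is $+$. The resulting multilinear function $\mathcal E$ has exactly $T$ maximizing spin configurations. In the $t$-th, path $t$ is $+$ and all others are $-$.

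For every point $x$ of the solid cube,
\begin{equation}\label{eq:coregap}
\max\mathcal E-\mathcal E(x)\ge c\cdot(\text{$\ell_1$ distance from $x$ to these $T$ configurations}),
\end{equation}
where $c>0$ does not depend on $x$. To see this, round the entries of $x$ independently. The left side is at least a constant times the probability of obtaining a non-maximizer. If the most likely outcome is a non-maximizer, this probability is bounded below. Otherwise, all its neighbors in the cube are non-maximizers, and their total probability is at least a constant times the distance from $x$ to that outcome.

Replace each vertex by a block of $N=\lceil n_1^{2/3}\rceil$ nodes, and each edge by a complete bipartite graph. With suitable priors, this \emph{core} has log-weight $N^2\mathcal E(\text{block averages})$. We call its $T$ maximizing configurations \emph{pure}.

For each node $w$ at level $L$, and each $t$ whose labeling is $+$ at $w$, join $w$ to $\kappa_L$ nodes in the first block of path $t$. Spread these edges evenly, so that each core node receives $O(n_1/N)$ of them. Adjust the priors so that the interaction of $w$ with the core is
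\[
\gamma s_w\Big(\sum_{\text{core }u\in\cN(w)}(1+s_u)-\kappa_L\Big).
\]
In pure configuration $t$, this is a field of size $\gamma\kappa_L$ toward labeling $t$. Let $\Lambda_t=O(n_1)$ be the log-partition function of the bulk in that configuration. Add $-\Lambda_t(1+s_u)/(2N)$ to the prior of each node $u$ in the first block of path $t$. The pure configurations are now equally likely.

Consider a core configuration at Hamming distance $j\ge1$ from the nearest pure one. By \eqref{eq:coregap} it loses at least $cNj$ in log-weight. The bulk and the added priors return at most $O(jn_1/N)$. There are at most $T(CN)^j$ such configurations, and $N\gg n_1/N+\log N$. So as $h\to\infty$, the core is pure with probability tending to one. It has $o(n_1)$ nodes.

\emph{Step 5: the two error rates.}
Condition on pure configuration $t$, and call a bulk node \emph{wrong} if it disagrees with labeling $t$. A node at level $i$ with no wrong input has a field of at least $\gamma(\kappa_i-d_{i-1})\ge\gamma\kappa_0$ toward the right spin, whatever the level below does. Here $d_{-1}=0$, and the bound also holds at level $L$. So a given node is wrong without a wrong input with probability at most $e^{-2\gamma\kappa_0}$. Following wrong inputs upward from any wrong node leads to such a node. Hence a given $r$-hop ball in the bulk contains a wrong node with probability at most $\kappa_0^{C(r)}e^{-2\gamma\kappa_0}$. We choose $\kappa_0$, before $T$, $n_0$ and $h$, to make this less than $0.001$.

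Since the $Q_y$ are distinct, the features of the core identify $t$ with probability tending to one. Predicting labeling $t$ gives $R_\infty\le0.01$ for large $h$.

On the other hand, two feature distributions within total variation $\alpha$ share a common component of mass $1-\alpha$. So the features can be simulated from spins revealed with probability $\alpha$. A node at level at most $L-r$ sees no core node within $r$ hops. If it also has the property in Step 3, its $r$-hop error is at least $0.496-0.002$, by Step 2. These nodes form a fraction at least $0.998-o(1)$ of the graph. Thus $R_r\ge0.49$.
\end{proof}

\subsection{The optimal rate and shared weights}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $d$ be the smallest perfect square with $2/d\le\beta$. Take $N$ copies of the complete bipartite graph with $d$ left and $d$ right nodes. Add $2\sqrt d$ hubs, each joined to all left nodes. Use spins $\pm1$, with log-weight $ss'/(2d)$ on each edge and no other terms. This model has strength $2/d$.

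Given the hubs, the copies are independent, and the partition function of each is even and strictly increasing in the absolute value of the hub sum. So as $N\to\infty$, the hubs share a uniform sign $\zeta$ with probability tending to one. The features of the left nodes identify $\zeta$, by the law of large numbers.

Fix a copy. Let $S=S_1+S_2$ be the sum of its left spins divided by $\sqrt d$, split into revealed and blank nodes. Given $\zeta$, the left spins have density proportional to $e^{\zeta S}\cosh(S/(2\sqrt d))^d\le e^{\zeta S+S^2/8}$ with respect to the uniform law. Under the uniform law, $\E e^{\lambda S^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$, which gives uniform integrability. By the central limit theorem, as $d\to\infty$ the triple $(\zeta,S_1,S_2)$ converges, with moments, to the law with density proportional to
\[
\exp(\zeta S+S^2/8-S_1^2-S_2^2).
\]

Let $v$ be a right node whose own feature is blank. Given the left spins, its mean is $\tanh(S/(2\sqrt d))$. So the rule $\operatorname{sign}(S_1+\vartheta\zeta)$ has accuracy
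\[
\frac12+\frac{g(\vartheta)+o(1)}{4\sqrt d},\qquad g(\vartheta)=\E[S\operatorname{sign}(S_1+\vartheta\zeta)],
\]
where the expectation is under the limit law. The rule with $\vartheta=0$ is optimal among one-hop rules. Indeed, given the set of revealed neighbors, the posterior mean depends only on $S_1$ by exchangeability. It is odd by symmetry and nondecreasing by FKG. In the limit law, $\zeta\,\E[S\mid S_1=0,\zeta]>0$, so $g'(0)>0$. A fixed small $\vartheta>0$ therefore gains at least $c/\sqrt d$. Almost half of the nodes are right nodes, each blank with probability $1/2$, and at no node can extra features increase the Bayes error. Hence $R_1-R_\infty\ge c\sqrt\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shared}]
Let $\vartheta$ be the expected fraction of edges whose labels differ. The log-partition function equals $\beta(1-\vartheta)nd/2+H(Y)$. A constant labeling shows that it is at least $\beta nd/2$. So $\beta\vartheta nd/2\le H(Y)$.

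To bound $H(Y)$, reveal each label with probability $(\log d)/d$. Predict every other label by that of a uniformly chosen revealed neighbor, which exists with probability at least $1-1/d$. Fano's inequality and concavity give
\[
\frac{H(Y)}n\le\frac{(1+\log d)\log q}d+\vartheta\log\frac{eq}\vartheta .
\]
It follows that either $\vartheta<1/d$ or $\beta d\le C\log d$.

By \eqref{eq:phi}, the pooled sum gives unbiased estimates of the class counts in $\cN(v)$, with variance $O(d)$ given $Y$. If $\vartheta<1/d$, predict the class with the largest estimated count. A uniform node disagrees with more than $d/4$ of its neighbors with probability at most $4/d$. So the average error is $O(1/d)$, by Chebyshev's inequality. If $\beta d\le C\log d$, note that the law of $Y_v$ given $Y_{-v}$ is the softmax of $\beta$ times the counts. Substituting the estimates and applying \eqref{eq:plugin} gives excess error at most $C\beta\sqrt d\le C\log d/\sqrt d$.
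\end{proof}

\end{document}
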